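# Arithmetic Convergence Rates of Perturbation-Analysis-Robbins–Monro-Single-Run Algorithms for Slotted Single Server Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Perturbation-Analysis-Robbins–Monro-Single-Run algorithm, updated after every customer with steps $a_n=\bar an^{-\nu}$, $1/2<\nu\le1$, is applied to a light-tailed $GI/G/1$ queue with integer interarrival times. The service time is an adjustable constant plus an integer random variable, and the performance measure is the mean system time plus a smooth convex cost. We show that the convergence rate depends on how well the optimal point is approximated by rationals. At a rational optimum with nonzero one-sided derivatives, the error has the exact almost sure envelope $a_n\log^2n/(2\kappa^2)$, where $\kappa$ is a Cramér exponent. At an irrational optimum where the cost has enough curvature, the central limit theorem holds if and only if the continued fraction of the optimum satisfies an explicit growth condition. For $\nu<1$, a stricter condition is necessary and sufficient for the averaged iterates, whose exact almost sure exponent is also found. For an affine cost and a subexponentially approximable optimum, the error follows the Farey approximations of the optimum.**

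***Index Terms*—Continued fractions, convergence rates, perturbation analysis, queueing systems, stochastic approximation.**

## I. Introduction

Infinitesimal perturbation analysis (PA) estimates a steady-state derivative from one sample path of a queue. Feeding this estimate to a Robbins–Monro recursion while the queue keeps running gives the "Perturbation-Analysis-Robbins–Monro-Single-Run" (PARMSR) algorithm of Suri and Leung [15]. Its almost sure convergence was proved in [4] and [16]. Tang, Chen, and Han [17] obtained convergence rates and related them to the second derivative of the performance measure. Central limit theorems followed in [19] and, with averaging, in [18]. More recently, Li *et al.* [10] obtained optimal mean square bounds and a functional central limit theorem. These rate results concern smooth performance measures.

In [17] the distribution function of the interarrival time is assumed to be Hölder continuous. This keeps idle periods from being too short, so that a small change of the parameter seldom merges two busy periods. The authors remark that convergence itself should not depend on the interarrival distribution. We ask what happens to the *rate* in the simplest case that their assumption excludes, namely when time is slotted.

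It is known that atoms can make a steady-state performance measure nondifferentiable on a dense set; see Shapiro and Wardi [14]. Bauer, Godrèche, and Luck [3] studied the related jumps, at all rational slopes, of the survival probability of a lattice random walk. For stochastic approximation at a kink, Lim [11] proved the rate $1/n$ in the mean, and Law, Walton, and Yang [9] proved exponential concentration on the scale of the step size. These results do not cover the PARMSR algorithm, whose noise depends on past parameters and has no exponential moment when summed over a busy period. Nor do they treat an optimum that is only a limit of kinks.

We answer the question for a location parameter, light tails, and a smooth convex cost. At a rational optimum with nonzero one-sided derivatives, we find the exact almost sure envelope of the error. At an irrational optimum where the cost has enough curvature, two exponents compete: the exponential growth rate $\beta$ of the continued fraction denominators and the Cramér exponent $\kappa$ of the queue. For steps of order $n^{-\nu}$, $1/2<\nu<1$, there are three phases.

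- If $\beta<\nu\kappa$, both the iterates and their averages are asymptotically normal.
- If $\nu\kappa<\beta<\kappa$, the iterates are asymptotically normal, but their averages lose the rate $n^{-1/2}$.
- If $\beta>\kappa$, the normalized iterates have no limit law, and averaging does not improve the almost sure exponent.

The boundary cases are settled as well. A formally similar competition governs the almost Mathieu operator [2], although we use nothing from that theory. The idea of our proofs is that the PA estimate at time $n$ sees the parameters only through their position relative to fractions with denominator $O(\log n)$. At most one such fraction is within reach of the iterates.

Section II gives the algorithm and the main results, and Section III proves them. Section IV treats the averaged algorithm, and Section V contains a concluding remark.

## II. The PARMSR Algorithm Updated Every Customer for the Slotted Queue

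Customers are served in order of arrival. Let $A_n$ be the time between the $n$th and the $(n+1)$th arrival. The $n$th service time is $x_n(\theta)=\theta+B_n$, where $\theta\in[a,b]$ and $a>0$. The pairs $(A_n,B_n)$ are i.i.d., nonnegative, and integrable. Set
$$Y_n=A_n-B_n,\qquad Z_j=Y_1+\cdots+Y_j .$$
The performance measure $J(\theta)$ is the steady-state mean system time plus a known cost $C(\theta)$.

The $n$th customer is served with parameter $\theta_n$. Its waiting time $W_n$ and the PA derivative $\alpha_n$ of its system time satisfy $W_1=0$, $\alpha_1=1$, and
$$W_{n+1}=(W_n+\theta_n-Y_n)^+,\qquad \alpha_{n+1}=1+\alpha_nI_{[W_{n+1}>0]}.\tag{1}$$
Starting from a fixed $\theta_1\in[a,b]$, the PARMSR algorithm is
$$\theta_{n+1}=\Pi\big(\theta_n-a_n[\alpha_n+C'(\theta_n)]\big),\tag{2}$$
where $\Pi$ is the projection onto $[a,b]$. The following conditions are assumed throughout.

**A1)** $a_n=\bar an^{-\nu}$, with $\bar a>0$ and $\nu\in(1/2,1]$.

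**A2)** $Y_1$ is integer valued, and the differences of its possible values have greatest common divisor one. Moreover, $Ee^{-zY_1}<\infty$ for all $z>0$, $P\{Y_1<a\}>0$, and $b<EY_1$.

**A3)** $C$ is convex and three times continuously differentiable, and $J$ attains its minimum over $[a,b]$ at a point $\theta^0\in(a,b)$.

For example, A2) holds for the $Geo/D/1$ queue with $A_1\in\{1,2,\dots\}$ and $1<a<b<EA_1$.

The function $\kappa(\theta)=\sup_{z\ge0}\{-z\theta-\log Ee^{-zY_1}\}$ is smooth, positive, and decreasing on $[a,b]$, and
$$P\{Z_j\le j\theta\}\le e^{-j\kappa(\theta)}.\tag{3}$$
We write $\kappa=\kappa(\theta^0)$. By Spitzer's identity [1, Ch. VIII], the steady-state mean waiting time is $\sum_{j\ge1}j^{-1}E(j\theta-Z_j)^+$. Hence $J$ is convex, with left derivative
$$f(\theta)=C'(\theta)+1+\sum_{j\ge1}P\{Z_j<j\theta\}.\tag{4}$$
The series is a pure jump function. It jumps only at rationals $r$, by
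$$w(r)=f(r+)-f(r)=\sum_{j\ge1}P\{Z_j=jr\}.\tag{5}$$
All these jumps are positive (Lemma 3.1), so $\theta^0$ is unique.

If $\theta^0$ is irrational, then $f(\theta^0)=0$. In this case let $r_k=p_k/q_k$ be its continued fraction convergents, and put $d_k=|r_k-\theta^0|$ and $w_k=w(r_k)$. Recall from [8] that the convergents lie alternately on the two sides of $\theta^0$, that every fraction with $|p/q-\theta^0|<1/(2q^2)$ is a convergent, and that
$$\frac1{2q_kq_{k+1}}<d_k<\frac1{q_kq_{k+1}}.\tag{6}$$
Define $\beta=\limsup_k q_k^{-1}\log q_{k+1}$. For $\tau>0$ consider the growth condition
$$\mathrm H(\tau):\qquad q_{k+1}=o\big(q_k^{\tau/2-1}e^{\tau\kappa q_k}\big).$$
It holds if $\beta<\tau\kappa$ and fails if $\beta>\tau\kappa$.

We treat three mutually exclusive cases. Let $\lambda=0$ if $\nu<1$, and $\lambda=1/\bar a$ if $\nu=1$.

**A4)** $\theta^0$ is rational and $f(\theta^0)<0<f(\theta^0+)$.

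**A5)** $\theta^0$ is irrational and $M\triangleq C''(\theta^0)>\lambda/2$.

**A6)** $\theta^0$ is irrational, $\beta=0$, and $C$ is affine.

Condition A4) is not exceptional. Let $C(\theta)=C_0(\theta)-c\theta$, and let the price $c$ run over the interval for which the optimum is interior. Each rational $r\in(a,b)$ satisfies A4) on an open interval of prices of length $w(r)$. The union of these intervals is dense, and by (4) its complement has measure $C_0'(b)-C_0'(a)$. Thus A4) holds for almost every price if $C_0$ is affine.

Every irrational in $(a,b)$ is optimal for one price. We have $\beta=0$ for almost every irrational and $\beta=\infty$ on a residual set, and every intermediate value occurs on a dense set.

Let $\eta=\inf\{j\ge1:Z_j\ge j\theta^0\}$ be the number of customers in a busy period at the optimum, and set
$$\sigma^2=\frac1{E\eta}E\Big[\frac{\eta(\eta+1)}2+C'(\theta^0)\eta\Big]^2 .\tag{7}$$
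This is positive because $\eta$ is unbounded. Let $t_n=\sum_{j<n}a_j$. Finally, let $d_+(Q)$ and $d_-(Q)$ be the distances from $\theta^0$ to the nearest fractions above and below it with denominator at most $Q$.

The main results are as follows.

**Theorem 2.1:** If A1)–A4) hold, then almost surely
$$\limsup_{n\to\infty}\frac{\theta^0-\theta_n}{a_n\log^2n}=\frac1{2\kappa^2},\qquad(\theta_n-\theta^0)^+=O(a_n\log n).$$

**Theorem 2.2:** Let A1)–A3) and A5) hold. Then $|\theta_n-\theta^0|=O(n^{-\delta})$ a.s. for every $\delta<\nu/2$. The sequence $(\theta_n-\theta^0)/\sqrt{a_n}$ converges in distribution if and only if $\mathrm H(1)$ holds, that is, if and only if
$$q_{k+1}\sqrt{q_k}\,e^{-\kappa q_k}\longrightarrow0 .$$
The limit is then $N(0,\sigma^2/(2M-\lambda))$.

**Theorem 2.3:** Let A1)–A3) and A6) hold, and put $Q_n=\kappa^{-1}\log t_n$. Almost surely there is a sign $\pm$ such that, for every $\epsilon\in(0,1)$ and all large $n$,
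$$(1-\epsilon)\,d_\pm\big((1+\epsilon)Q_n\big)\le\pm(\theta_n-\theta^0)\le(1+\epsilon)\,d_\pm\big((1-\epsilon)Q_n\big).$$

In Theorem 2.2 only the cost contributes to the curvature $M$; the queue contributes nothing. In Theorem 2.3, if $\theta^0$ has bounded partial quotients, then $d_\pm(Q)\asymp Q^{-2}$. The error is then of exact order $(\log n)^{-2}$ for $\nu<1$, and $(\log\log n)^{-2}$ for $\nu=1$.

## III. The Proofs of the Main Results

Below, $K$ and $c_1$ denote positive constants that may change from line to line. Extend $\{Y_i\}$ to a two-sided i.i.d. sequence and let $\mathcal F_n=\sigma\{Y_i,i<n\}$. Then $\theta_n$ and $\alpha_n$ are $\mathcal F_n$-measurable. The stationary waiting time at a fixed parameter is
$$W_n(\theta)=\max_{j\ge0}\sum_{i=n-j}^{n-1}(\theta-Y_i).\tag{8}$$
Let $\alpha_n(\theta)$ be one plus the smallest maximizing $j$. Define $\alpha_n^\ell(\theta)$ in the same way, with $j$ restricted to $0\le j<\ell$. It lies in $[1,\ell]$ and depends only on $Y_{n-\ell+1},\dots,Y_{n-1}$. Both functions are nondecreasing and left continuous in $\theta$. Since $\alpha_n(\theta)-1$ is the left derivative of the convex function (8),
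$$E\alpha_n(\theta)+C'(\theta)=f(\theta).\tag{9}$$

By (3), $P\{\alpha_n(b)>\ell\}\le Ke^{-\ell\kappa(b)}$. Outside this event, $\alpha_n^\ell(\cdot)=\alpha_n(\cdot)$ on $[a,b]$. Therefore, for each $m\ge1$,
$$E\sup_{\theta\in[a,b]}|\alpha_n(\theta)-\alpha_n^\ell(\theta)|^m\le K_m\ell^me^{-\ell\kappa(b)}.\tag{10}$$
We set
$$\ell_n=\lceil4\log n/\kappa(b)\rceil,\quad e_n=\theta_n-\theta^0,\quad D_n=\alpha_n-\alpha_n(\theta^0),$$
$$\xi_n(\theta)=\alpha_n(\theta)-E\alpha_n(\theta),\quad\xi_n=\xi_n(\theta^0),\quad\Delta_n(r)=\alpha_n(r+)-\alpha_n(r),$$
and define $\Delta_n^\ell(r)$ likewise from $\alpha_n^\ell$. By (9) and (10), $E\Delta_j(r)=w(r)$ and $E\Delta_j^{\ell_n}(r)=w(r)+O(n^{-3})$, uniformly in $r\in(a,b)$.

We first establish several lemmas.

**Lemma 3.1:** Uniformly over reduced fractions $p/q\in[a,b]$,
$$w(p/q)\asymp q^{-1/2}e^{-q\kappa(p/q)}.$$
For irrational $\theta^0$, $\mathrm H(\tau)$ is equivalent to $w_k^\tau=o(d_k)$. Moreover, $\mathrm H(1)$ holds if and only if $f$ is differentiable at $\theta^0$, and then $f'(\theta^0)=C''(\theta^0)$.

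*Proof:* For $r\in[a,b]$, tilt the law of $Y_1$ by $e^{-z(r)y}$, where $z(r)>0$ is chosen to make the mean equal to $r$. Then $P\{Z_j=jr\}=e^{-j\kappa(r)}P_r\{Z_j=jr\}$. By compactness, the tilted laws have bounded third absolute moments and variances bounded away from zero. Their characteristic functions are uniformly smaller than one in modulus on each set $\epsilon\le|t|\le\pi$. The lattice local limit theorem [12, Ch. VII] thus holds uniformly in $r$. It gives $P_r\{Z_j=jr\}\asymp j^{-1/2}$ whenever $j$ is large and $jr$ is an integer. Summing over the multiples $j$ of $q$ proves the first assertion.

Since $q_kd_k\to0$, it follows that $w_k\asymp q_k^{-1/2}e^{-\kappa q_k}$. With (6) this gives the second assertion.

If $f$ is differentiable at $\theta^0$, its jump at $r_k$ is $o(d_k)$. Conversely, assume $\mathrm H(1)$ and consider the jumps within a small distance $h$ of $\theta^0$. By (3), those with denominator above $h^{-1/3}$ have total size $o(h)$. There is at most one other jump. It is located at a convergent, so its size is $w_k=o(d_k)=o(h)$. ∎

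**Lemma 3.2:** Let $\ell\le n$, and let $i$ range over $n-\ell<i<n$.

1) If all $\theta_i\ge\vartheta$, then $\alpha_n\ge\alpha_n^\ell(\vartheta)$. If all $\theta_i>\vartheta$, then $\alpha_n\ge\alpha_n^\ell(\vartheta+)$.

2) If all $\theta_i\le\vartheta$ and $\alpha_n\le\ell$, then $\alpha_n\le\alpha_n^\ell(\vartheta)$.

3) Almost surely, for all large $n$, we have $\alpha_n\le\alpha_n(b)\le\ell_n$, the function $\alpha_n(\cdot)$ on $[a,b]$ jumps only at fractions with denominator at most $\ell_n$, and
$$\alpha_n\Big(\min_{n-\ell_n<i<n}\theta_i\Big)\le\alpha_n\le\alpha_n\Big(\max_{n-\ell_n<i<n}\theta_i\Big).\tag{11}$$
In particular,
$$|\theta_{n+1}-\theta_n|=O(a_n\ell_n)\quad\text{a.s.}\tag{12}$$

*Proof:* By (1), $W_n=\max_{0\le j<n}\sum_{i=n-j}^{n-1}(\theta_i-Y_i)$. Also, $W_{n-j}=0$ exactly when no index larger than $j$ gives a larger sum. Hence $\alpha_n-1$ is the smallest maximizer.

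The smallest maximizer of a sequence cannot decrease when a nondecreasing sequence is added to it, or when its range is extended to the right. This gives 1), 2), and $\alpha_n\le\alpha_n(b)$.

The Borel–Cantelli lemma gives $\alpha_n(b)\le\ell_n$ eventually, and (11) and (12) follow. A jump at $\theta$ requires a tie in (8) between indices $j<j'<\ell_n$, and then $(j'-j)\theta$ is an integer. ∎

**Lemma 3.3:** Let $c_j\ge0$ be deterministic and monotone on a finite or infinite interval of integers, with $\|c\|^2=\sum c_j^2<\infty$.

1) For $m\ge2$, $\|\sum c_j\xi_j(\theta)\|_{L^m}\le K_m\|c\|$, uniformly in $\theta\in[a,b]$.

2) If $\theta^0$ is irrational, then $\sum c_j\xi_j/\|c\|\Rightarrow N(0,\sigma^2)$ as $\max_jc_j/\|c\|\to0$.

3) Fix $\gamma\in(0,\nu-1/2)$. Almost surely, for every $\epsilon>0$,
$$\sup_\theta\Big|\sum_{j=1}^n\xi_j(\theta)\Big|=O(n^{1/2+\epsilon}),\qquad\sup_\theta\sup_{n>i}\Big|\sum_{j=i}^{n-1}a_j\xi_j(\theta)\Big|=o(i^{-\gamma}).\tag{13}$$

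*Proof:* We use Gordin's decomposition [5]. Since $\alpha_i^{i-j+1}(\theta)$ is independent of $\mathcal F_j$, (10) shows that $g_j=\sum_{i\ge j}E(\xi_i(\theta)|\mathcal F_j)$ is bounded in every $L^m$, uniformly in $\theta$. We have
$$\xi_j(\theta)=\zeta_j+g_j-g_{j+1},\qquad\zeta_j=g_{j+1}-E(g_{j+1}|\mathcal F_j),$$
and $\{\zeta_j\}$ is a stationary ergodic martingale difference sequence. Summation by parts bounds the $L^m$ norm of $\sum c_j(g_j-g_{j+1})$ by $K_m\max c_j$. Burkholder's inequality now gives 1).

For 2), we may truncate an infinite interval by 1). The weights $c_j^2/\|c\|^2$ are a mixture of uniform distributions on nested intervals. The intervals of length at most $L$ receive total mass at most $L\max c_j^2/\|c\|^2$, which tends to zero. The mean ergodic theorem therefore gives $\sum c_j^2\zeta_j^2/\|c\|^2\to E\zeta_0^2$ in $L^1$. Also $\sum c_j^4E\zeta_j^4/\|c\|^4\to0$. The martingale central limit theorem [6, Th. 3.2] yields the limit $N(0,E\zeta_0^2)$. For equal weights, the regenerative central limit theorem [1, Ch. VI] identifies this variance as (7).

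For 3), round $\theta$ up to the nearest point that is either $b$ or a fraction with denominator at most $n$. For large $n$ this changes none of $\alpha_1(\theta),\dots,\alpha_n(\theta)$, and it changes their mean by $O(e^{-n\kappa(b)})$. There are $O(n^2)$ such points. The first estimate thus follows from 1), with $m$ large, and the Borel–Cantelli lemma. Summation by parts gives the second. ∎

For irrational $\theta^0$ and $j\ge i$, we shall also use $\xi_j^{(i)}=\alpha_j^{j-i+1}(\theta^0)+C'(\theta^0)$. The family $\{\xi_j^{(i)},j\ge i\}$ is independent of $\mathcal F_i$, and by (10)
$$\sum_{j\ge i}E|\xi_j-\xi_j^{(i)}|\le K.\tag{14}$$

**Lemma 3.4:** Almost surely, for all large $i$, all $n>i$, and all $\vartheta\in(a,b)$,
$$\theta_n\le\theta_i-f(\vartheta+)(t_n-t_i)+i^{-\gamma}\quad\text{if }\theta_j>\vartheta\text{ for }i<j\le n,\tag{15}$$
$$\theta_n\ge\theta_i-f(\vartheta)(t_n-t_i)-i^{-\gamma}\quad\text{if }\theta_j\le\vartheta\text{ for }i<j\le n.\tag{16}$$
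Consequently, $\theta_n\to\theta^0$ a.s., and the projection is eventually inactive.

*Proof:* In the situation of (15), the projection can only lower the iterate. For $i+2\ell_i<j<n$, Lemma 3.2 and convexity give
$$\alpha_j+C'(\theta_j)\ge f(\vartheta+)+\xi_j(\vartheta+).$$
The earlier indices cause an error $O(a_i\ell_i^2)=o(i^{-\gamma})$. Thus (13) gives (15). The proof of (16) is the same.

If $\vartheta>\theta^0$, then $f(\vartheta+)>0$. Since $t_n\to\infty$, (15) shows that $\theta_i\le\vartheta$ infinitely often. Applied from the last such $i\le n$, it shows that $\limsup\theta_n\le\vartheta$. The lower limit is treated by (16). ∎

The next three lemmas assume A5). For large $n$,
$$e_{n+1}=(1-Ma_n)e_n-a_n\big[\xi_n+D_n+O(e_n^2)\big].\tag{17}$$
Put $c_{n,j}=a_j\prod_{i=j+1}^{n-1}(1-Ma_i)$. For a large fixed $n_0$, these weights are positive and monotone in $j\in[n_0,n)$. Since $M>\lambda/2$, they satisfy the usual estimates
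$$\sum_jc_{n,j}^2\sim\frac{a_n}{2M-\lambda},\qquad\max_jc_{n,j}=o(\sqrt{a_n}),\qquad\sum_jc_{n,j}\sqrt{a_j}=O(\sqrt{a_n}).\tag{18}$$
Define $u_n=-\sum_{j=n_0}^{n-1}c_{n,j}\xi_j$ and $y_n=e_n-u_n$. By Lemma 3.3,
$$u_n/\sqrt{a_n}\Rightarrow N\big(0,\sigma^2/(2M-\lambda)\big),\qquad\|u_n\|_{L^m}\le K_m\sqrt{a_n}.\tag{19}$$

Call $n$ *resonant* if some fraction with denominator at most $\ell_n$ lies within $n^{-1/10}$ of $\theta^0$, and *quiet* otherwise. For large resonant $n$, this fraction is unique and is a convergent $r_{k(n)}$, with $k(n)\to\infty$. Let $s_n$ be the sign of $r_{k(n)}-\theta^0$, and let $s_n=1$ for quiet $n$. These objects are deterministic.

There are infinitely many quiet $n$. Indeed, if $n$ and $n+1$ are large and resonant, their fractions are closer than $\ell_{n+1}^{-2}$ and hence equal. If all large $n$ were resonant, one fixed fraction would therefore be arbitrarily close to $\theta^0$.

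**Lemma 3.5:** Under A5), the following hold almost surely.

1) $e_n=O(n^{-\delta})$ for every $\delta<\nu/2$.

2) Let $n$ be large and $\sqrt n\le j\le n$. If $n$ is quiet, then $D_j=0$. If $n$ is resonant and $k=k(n)$, then
$$0\le s_nD_j\le\Delta_j(r_k).\tag{20}$$
Equality holds on the left if $s_ne_i<d_k$ for all $i\in(j-\ell_j,j)$. It holds on the right if $s_ne_i>d_k$ for all these $i$.

3) We have
$$y_n=-s_n\sum_{\sqrt n\le j<n}c_{n,j}|D_j|+o(\sqrt{a_n}).\tag{21}$$

*Proof:* Let $0<\delta<\nu/2$. By (19) and the Borel–Cantelli lemma, $u_n=o(n^{-\delta})$. By (17),
$$y_{n+1}=(1-Ma_n)y_n-a_nD_n+O(a_ne_n^2).\tag{22}$$
Suppose that $n$ is large and $y_n>n^{-\delta}$. By (12), all the parameters in (11) exceed $\theta^0$, so $D_n\ge0$. Since $e_n\to0$ and $e_n/y_n$ is close to one, we obtain $y_{n+1}\le[1-(M-o(1))a_n]y_n$. As $M>\delta\lambda$, this gives $(n+1)^\delta y_{n+1}\le n^\delta y_n$.

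If instead $y_n\le n^{-\delta}$, then $y_{n+1}\le n^{-\delta}+O(a_n\ell_n)$. Hence $n^\delta y_n$ is bounded above. It is bounded below by the symmetric argument, which proves 1).

By 1), the parameters entering (11) at time $j$ are within $O(n^{-1/8})$ of $\theta^0$. In that neighborhood, $\alpha_j(\cdot)$ can jump only at $r_{k(n)}$, and it has no jump if $n$ is quiet. This proves 2).

For 3), iterate (22) from $\lceil\sqrt n\rceil$ to $n$ and use 2). The quadratic terms contribute $o(\sqrt{a_n})$ by 1) and (18). The initial term decays faster than every power of $n$ if $\nu<1$. If $\nu=1$, it is $O(n^{-(M\bar a+\delta)/2})$, which is $o(n^{-1/2})$ for $\delta$ close to $1/2$. ∎

**Lemma 3.6:** Let A5) and $\mathrm H(\tau)$ hold, where $\tau\in[1/2,1]$. There are random variables $\hat D_n\ge0$ such that $|D_n|\le\hat D_n$ for all large $n$ a.s., and
$$E\hat D_n=o\big(a_n^{1/(2\tau)}\big).$$

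*Proof:* For quiet $n$ take $\hat D_n=0$. Let $n$ be resonant, with $k=k(n)$. If $d_k\le\sqrt{a_n}$, take $\hat D_n=\Delta_n(r_k)$.

Let $d_k>\sqrt{a_n}$. By Lemma 3.5, $D_n\ne0$ requires $s_ne_i\ge d_k$ for some $i\in(n-\ell_n,n)$. Over the last $\ell_n$ steps, both $e$ and $u$ move by $O(a_n\ell_n^2)=o(\sqrt{a_n})$. By (21), $s_nu_n\ge s_ne_n-o(\sqrt{a_n})$. We may therefore take
$$\hat D_n=\Delta_n^{\ell_n}(r_k)\,I_{[|u_{n-\ell_n}|\ge d_k/2]},$$
in which the two factors are independent.

In both cases, Chebyshev's inequality and (19) give
$$E\hat D_n\le Kw_k\min\{1,a_n/d_k^2\}+O(n^{-3})\le Kw_kd_k^{-1/\tau}a_n^{1/(2\tau)}+O(n^{-3}).$$
Lemma 3.1 completes the proof. ∎

**Lemma 3.7:** Let A5) hold. Suppose that $w_k\ge\epsilon d_k^{1/\nu}$ along a subsequence, for some $\epsilon>0$. Along it, put $n=\lceil d_k^{-2/\nu}\rceil$, so that $d_k\sim n^{-\nu/2}$. Then, for large $k$, $n$ is resonant and $k(n)=k$. Moreover, for deterministic integers $N\in[n^\nu/3,n/2]$,
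$$\sum_{j=n-N}^{n-1}|D_j|\ge w_k\Big(\sum_{j=n-N}^{n-1}\chi_j-o_P(N)\Big),\qquad\chi_j=I_{[s_ne_{j-\ell_n}>2d_k]}.\tag{23}$$

*Proof:* We have $Ke^{-\kappa q_k}\ge w_k\ge\epsilon n^{-1/2}$. Hence $q_k\le\ell_n$ for large $k$, which proves the first assertion.

By (12) and the equality case of (20), almost surely for large $k$ we have $|D_j|\ge\chi_j\Delta_j^{\ell_n}(r_k)$ for all $j$ in the sum. Also $E\Delta_j^{\ell_n}(r_k)\sim w_k$.

The variable $\chi_j$ is $\mathcal F_{j-\ell_n}$-measurable, while $\Delta_j^{\ell_n}(r_k)$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-\ell_n}$. Thus the variables
$$\chi_j\big[\Delta_j^{\ell_n}(r_k)-E\Delta_j^{\ell_n}(r_k)\big]$$
are centered, and they are uncorrelated at lags of at least $\ell_n$. Their second moments are $O(\ell_nw_k)$, so their sum has variance $O(N\ell_n^2w_k)$. This is $o(N^2w_k^2)$, because $Nw_k\ge\epsilon n^{\nu-1/2}/3$. ∎

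*Proof of Theorem 2.1:* Write $r=\theta^0$, and choose $\epsilon>0$ with $f(r)<-3\epsilon$ and $f(r+)>3\epsilon$. For a starting time $i$, put $N=\lceil\log^3i\rceil$. Almost surely, uniformly in $i<n\le i+N$,
$$\frac{\theta_i-\theta_n}{a_i}=\sum_{j=i}^{n-1}[\alpha_j+C'(\theta_j)]+o(1),$$
and $|C'(\theta_j)-C'(r)|\le\epsilon$ for large $j$.

*1) A concentration bound.* Let $\vartheta$ stand for $r$ or $r+$. The variables $\alpha_j^R(\vartheta)$ lie in $[1,R]$ and are independent within each residue class modulo $R$. By Hoeffding's inequality for such families [7, Th. 2.1], a sum of $m$ of them deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(mR^3))$. For $x=\epsilon m+\epsilon^{-1}R^3\log i$, this is at most $2i^{-8}$. Hence, for any deterministic choice $R=R_i$, almost surely for all large $i$ and $i<n\le i+N$,
$$\Big|\sum_{j=i}^{n-1}\big[\alpha_j^R(\vartheta)-E\alpha_j^R(\vartheta)\big]\Big|\le\epsilon(n-i)+\epsilon^{-1}R^3\log i.\tag{24}$$

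*2) Motion above $r$.* Fix a constant $R$ such that $E\alpha_0^R(r+)+C'(r)>3\epsilon$. Suppose that $\theta_j>r$ for $i<j<n$, where $n\le i+N$. By Lemma 3.2, $\alpha_j\ge\alpha_j^R(r+)$ for $i+R\le j<n$. Then (24) gives
$$(\theta_n-\theta_i)/a_i\le-\epsilon(n-i)+K\log i.\tag{25}$$

*3) Motion below $r$.* Now take $R=\lceil\log^{1/4}i\rceil$. Fix $\theta'\in(r,b)$ and $0<z'<z<\kappa(\theta')$. Call an integer interval $\mathcal I\subset[i-\ell_i,i+N]$ *heavy* if $|\mathcal I|\ge R$ and $\sum_{h\in\mathcal I}(\theta'-Y_h)>0$. Let $\Lambda_i$ be the largest total length of a family of disjoint heavy intervals. Disjoint intervals involve independent variables. Summing over all families and using (3), we get
$$Ee^{z\Lambda_i}\le\prod_{|\mathcal I|\ge R}\big(1+e^{-(\kappa(\theta')-z)|\mathcal I|}\big)\le\exp\big(KNe^{-(\kappa(\theta')-z)R}\big)\longrightarrow1 .$$
By Markov's inequality and the Borel–Cantelli lemma, $\Lambda_i\le(\log i)/z'$ for all large $i$ a.s.

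Suppose that $\theta_j\le r$ for $i<j<n$, where $n\le i+N$. By Lemma 3.2, the customers $j\in[i,n)$ with $\alpha_j\le R$ contribute at most $R^2+\sum_{j=i}^{n-1}\alpha_j^R(r)$ to $\sum_{j=i}^{n-1}\alpha_j$.

Consider next a busy period containing a customer in $[i,n)$ whose PA derivative exceeds $R$. Let $j$ be its last customer before $n$, and let $g=\alpha_j$. Then $\sum_{h=j-g+1}^{j-1}(\theta_h-Y_h)=W_j>0$. Since $\theta_h\le\theta'$ eventually, the interval $[j-g+1,j-1]$ is heavy. This busy period contributes at most
$$\tfrac12g(g+1)\le\tfrac12(1+2/R)^2(g-1)^2 .$$
Different busy periods give disjoint intervals, so together they contribute at most $\frac12(1+2/R)^2\Lambda_i^2$.

Finally, $E\alpha_j^R(r)+C'(r)\le f(r)<-3\epsilon$ and $R^3\log i=o(\log^2i)$. With (24) we obtain
$$(\theta_i-\theta_n)/a_i\le-\epsilon(n-i)+(1+o(1))\frac{\log^2i}{2z'^2}.\tag{26}$$

*4) The upper bounds.* For $n=i+N$, the right-hand sides of (25) and (26) are below $-\epsilon N/2$. Since $\sum a_j=\infty$, the iterates cannot remain forever in either $(r,b]$ or $[a,r]$. The same inequalities show that, after a crossing at a large time $i$, the next crossing occurs within $N$ steps.

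We may therefore apply (25) or (26) from the last crossing time $i<n$, for which $a_i\sim a_n$ and $\log i\sim\log n$. This gives $(\theta_n-r)^+=O(a_n\log n)$ and
$$\limsup_n\frac{r-\theta_n}{a_n\log^2n}\le\frac1{2z'^2}.$$
Now let $\theta'\downarrow r$ and $z'\uparrow\kappa$ along a sequence.

*5) The lower bound.* Fix $\theta''\in(a,r)$ and $z>\kappa(\theta'')$, and put $g=\lfloor(\log n)/z\rfloor$. If $g$ numbers have a positive sum, then some cyclic shift of them has all partial sums positive. By Cramér's theorem, a given block of $g$ variables $\theta''-Y_h$ thus has all partial sums positive with probability at least
$$g^{-1}P\{Z_g<g\theta''\}=n^{-\kappa(\theta'')/z+o(1)}.$$
There are $\lfloor n/g\rfloor$ independent blocks in $[n,2n)$. By the Borel–Cantelli lemma, almost surely for every large $n$ one of them has this property.

If that block starts at $i$, then $W_{i+j}>0$ for $1\le j\le g$, and so $\alpha_{i+j}\ge j+1$. Hence $\theta_i-\theta_{i+g}\ge(1-o(1))a_ig^2/2$, while $\theta_i\le r+O(a_i\log i)$. The upper limit is therefore at least $1/(2z^2)$. Let $\theta''\uparrow r$ and $z\downarrow\kappa$. ∎

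*Proof of Theorem 2.2:* The almost sure bound is in Lemma 3.5. Under $\mathrm H(1)$, Lemma 3.6 and (18) give $E\sum_{\sqrt n\le j<n}c_{n,j}\hat D_j=o(\sqrt{a_n})$. The central limit theorem then follows from (19) and (21).

Conversely, suppose that $e_n/\sqrt{a_n}$ converges in distribution. Along the quiet $n$, (21) identifies the limit as the normal law in (19). Hence the bounded variables
$$V_n=s_n\big[\arctan(u_n/\sqrt{a_n})-\arctan(e_n/\sqrt{a_n})\big]$$
satisfy $EV_n\to0$. By (21), their negative parts tend to zero a.s., so $E|V_n|\to0$. By tightness, $y_n=o_P(\sqrt{a_n})$, that is,
$$\sum_{\sqrt n\le j<n}c_{n,j}|D_j|=o_P(\sqrt{a_n}).\tag{27}$$

If $\mathrm H(1)$ fails, then $w_k\ge\epsilon d_k$ along a subsequence. Apply Lemma 3.7 with $N=\lfloor n^\nu/2\rfloor$. Since $d_k\asymp\sqrt{a_n}$, the normal limit gives $E\chi_j\ge\pi_0$ for some $\pi_0>0$, uniformly over $n-N\le j<n$. As $\sum\chi_j\le N$, it follows that
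$$P\Big\{\sum\chi_j\ge\pi_0N/2\Big\}\ge\pi_0/2 .$$
For these $j$ we have $c_{n,j}\asymp1/N$. By (23), the sum in (27) is at least $c_1w_k\ge c_1\epsilon d_k$ with probability bounded away from zero. This contradicts (27). ∎

*Proof of Theorem 2.3:* A fraction with denominator at most $Q$ is either a convergent or at distance at least $1/(2Q^2)$ from $\theta^0$. Since $\beta=0$, (6) gives
$$d_\pm(Q)=e^{-o(Q)}.\tag{28}$$
In particular, $d_\pm(\ell_n)=n^{-o(1)}$. By Lemma 3.2, almost surely for large $n$,
$$|e_n|\le2n^{-\gamma/2}\quad\Longrightarrow\quad e_{n+1}=e_n-a_n\xi_n.\tag{29}$$

*1) The iterates leave this neighborhood.* If $|e_n|\le2n^{-\gamma/2}$ for all large $n$, then (29) gives $e_n=U_n\triangleq\sum_{j\ge n}a_j\xi_j$ for all large $n$.

Let $b_n^2=\sum_{j\ge n}a_j^2$ and $U_n'=\sum_{j\ge n}a_j\xi_j^{(n)}$. By (14), $E|U_n-U_n'|\le Ka_n=o(b_n)$. By Lemma 3.3, $U_n'/b_n\Rightarrow N(0,\sigma^2)$. Since $U_n'$ is independent of $e_n$, for every $\epsilon>0$,
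$$\limsup_nP\{U_n=e_n\}\le\limsup_n\sup_xP\{|U_n'/b_n-x|\le\epsilon\}\le K\epsilon .$$
Thus $P\{U_n=e_n\}\to0$. By Fatou's lemma, almost surely $|e_i|>2i^{-\gamma/2}$ for infinitely many $i$.

*2) They stay on one side.* Suppose that $e_i>2i^{-\gamma/2}$ for some sufficiently large $i$. We claim that
$$e_n\ge n^{-\gamma/2}\quad\text{for all }n\ge i.\tag{30}$$
Otherwise, let $n$ be the first violation, and let $h<n$ be the last index with $e_h>2h^{-\gamma/2}$. Then (29) applies at every index strictly between $h$ and $n$. By (12) and (13), $e_n\ge2h^{-\gamma/2}-o(h^{-\gamma})>n^{-\gamma/2}$, a contradiction.

We continue with the positive sign. The negative sign is treated in the same way, with (15) and (16) exchanged.

*3) The drift near a Farey neighbor.* Let $d=d_+(Q)$ and $\vartheta=\theta^0+d$. No fraction with denominator at most $Q$ lies in $[\theta^0,\vartheta)$. By (3), (4), and Lemma 3.1,
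$$0\le f(\vartheta)\le e^{-(\kappa+o(1))Q},\qquad f(\vartheta+)\ge w(\vartheta)\ge e^{-(\kappa+o(1))Q}.\tag{31}$$
For $Q=(1\pm\epsilon)Q_n$, (28) gives $d=t_n^{-o(1)}$.

*4) The lower bound.* Take $Q=(1+\epsilon)Q_n$, and suppose that $e_n\le d$. Let $i<n$ be the last index with $e_i>d$. By (30) and $d\to0$, this index exists and tends to infinity with $n$. Moreover $d\ge e_{i+1}\ge(i+1)^{-\gamma/2}$, so $i^{-\gamma}=O(d^2)$. Now (16) and (31) yield
$$e_n\ge d-t_n^{-\epsilon+o(1)}-O(d^2)=(1-o(1))d .$$

*5) The upper bound.* Take $Q=(1-\epsilon)Q_n$, and let $n'$ be the first index with $t_{n'}\ge t_n/2$. By (31), $f(\vartheta+)(t_n-t_{n'})\to\infty$. Hence (15) forces $\theta_i\le\vartheta$ for some $i\in(n',n]$. Applying (15) from the last such $i$ gives $e_n\le d+(n')^{-\gamma}$. Since $n'\ge t_n/(2\bar a)$, the last term is $o(d)$. ∎

## IV. The PARMSR Algorithm with Averaging for the Slotted Queue

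Let $\bar\theta_n=n^{-1}\sum_{j=1}^n\theta_j$. For smooth problems and $\nu<1$, averaging improves the rate from $n^{-\nu/2}$ to $n^{-1/2}$; see [13] and [18]. In the slotted queue this improvement can fail even when $J$ has a positive second derivative at $\theta^0$ and the iterates are asymptotically normal.

**Theorem 4.1:** Let A1)–A3) and A5) hold, with $\nu<1$. Then $\sqrt n(\bar\theta_n-\theta^0)$ converges in distribution if and only if $\mathrm H(\nu)$ holds, in which case the limit is $N(0,\sigma^2/M^2)$. Whether or not $\mathrm H(\nu)$ holds, almost surely
$$\limsup_{n\to\infty}\frac{\log|\bar\theta_n-\theta^0|}{\log n}=\begin{cases}-1/2,&\beta\le\nu\kappa,\\[2pt]-\nu\kappa/(2\beta),&\nu\kappa<\beta<\kappa,\\[2pt]-\nu/2,&\beta\ge\kappa.\end{cases}$$

*Proof: 1) A representation.* By (17),
$$Me_j=(e_j-e_{j+1})/a_j-\xi_j-D_j+O(e_j^2).$$
Sum over $\sqrt n\le j\le n$ and use Lemma 3.5. By summation by parts, the first terms total $O(n^{\nu-\delta})$. The last terms total $O(n^{1-2\delta})$. Both are $o(\sqrt n)$ for $\delta$ close to $\nu/2$. The sums of $e_j$ and of $\xi_j$ over $j<\sqrt n$ are also $o(\sqrt n)$. Therefore, almost surely,
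$$Mn(\bar\theta_n-\theta^0)=-\sum_{j=1}^n\xi_j-s_nG_n+o(\sqrt n),\qquad G_n\triangleq\sum_{\sqrt n\le j\le n}|D_j|.\tag{32}$$
Along the quiet $n$, eventually $G_n=0$. The stated normal limit thus always holds along that subsequence.

*2) A lower bound for $G_n$.* We claim that, in the setting of Lemma 3.7,
$$P\big\{G_n\ge c_1n\min(w_k,d_k)\big\}\longrightarrow1.\tag{33}$$
Take $N=\lfloor n/2\rfloor$. Let $\phi:\mathbb R\to[0,1]$ be Lipschitz, zero on $(-\infty,4/\sqrt{\bar a}]$, and not identically zero. Put $\phi_j=\phi(s_nu_j/\sqrt{a_j})$ for $n/3\le j\le n$. By (19), $E\phi_j\to\pi_0>0$ uniformly in $j$.

Let $n/3\le i<j\le n$ with $j-i\ge n^{(1+\nu)/2}$. In the sum defining $u_j$, delete the terms with index $h<i$, whose weights decay faster than every power of $n$. Replace each remaining $\xi_h$ by $\xi_h^{(i)}$. The result is independent of $\mathcal F_i$, and by (14) it differs from $u_j$ by $O(a_n)$ in $L^1$. Hence $\mathrm{Cov}(\phi_i,\phi_j)\to0$ uniformly over these pairs, and
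$$\frac1N\sum_{j=n-N}^{n-1}\phi_{j-\ell_n}\longrightarrow\pi_0\quad\text{in probability}.$$

For large $k$, $\phi_j>0$ implies $s_nu_j>3d_k$. Consequently,
$$\chi_j\ge\phi_{j-\ell_n}-|y_{j-\ell_n}|/d_k .$$
Next apply (21) at each time $j\in[n/3,n]$. The terms with index $h<n/4$ are negligible. For $h\ge n/4$ we have $\sum_{h<j\le n}c_{j,h}\le a_h/(Ma_n)\le K$. Thus
$$\sum_{n/3\le j\le n}|y_j|\le KG_n+o(nd_k)\quad\text{a.s.}$$
Substituting these estimates in (23) gives
$$G_n\ge w_k\big[\pi_0N-KG_n/d_k-o_P(n)\big].$$
Solving for $G_n$ proves (33).

*3) The central limit theorem.* Under $\mathrm H(\nu)$, Lemma 3.6 gives $E\hat D_j=o(j^{-1/2})$. Hence $G_n=o_P(\sqrt n)$, and (32) gives the normal limit.

If $\mathrm H(\nu)$ fails, then $w_k\ge\epsilon d_k^{1/\nu}$ along a subsequence. By (33), $G_n\ge c_1\sqrt n$ with probability tending to one along the corresponding $n$. By (32), the lower limit of $P\{s_n(\bar\theta_n-\theta^0)<0\}$ along these $n$ exceeds $1/2$. This is incompatible with the centered normal limit along the quiet $n$, so there is no limit law.

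*4) The exponent.* Put $\tau^*=\min\{1,\max\{\nu,\beta/\kappa\}\}$. We must show that the upper limit equals $-\nu/(2\tau^*)$.

It is at most $-\nu/2$ by Lemma 3.5. If $\tau^*<\tau<1$, then $\mathrm H(\tau)$ holds. By Lemma 3.6, the series $\sum_n\hat D_n\,n^{-1+\nu/(2\tau)-\epsilon}$ has finite mean for every $\epsilon>0$. Kronecker's lemma gives $G_n=O(n^{1-\nu/(2\tau)+\epsilon})$ a.s. With (13) and (32), letting $\tau\downarrow\tau^*$ and $\epsilon\downarrow0$ proves the upper bound.

For the lower bound, recall that if the probabilities of a sequence of events tend to one, then almost surely infinitely many of them occur. The normal limit along the quiet $n$ thus shows that the upper limit is at least $-1/2$.

If $\nu<\tau<\tau^*$, then $\beta>\tau\kappa$, so $w_k\ge d_k^{1/\tau}$ along a subsequence. By (33), $G_n\ge c_1n^{1-\nu/(2\tau)}$ with probability tending to one along the corresponding $n$. This term then dominates (32), so the upper limit is at least $-\nu/(2\tau)$. Let $\tau\uparrow\tau^*$. ∎

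## V. Concluding Remark

For the slotted queue considered here, the convergence rate of the PARMSR algorithm does depend on the interarrival distribution. The lattice creates a kink at every rational, and the exponent $\kappa$ determines which kinks the algorithm feels. By Lemma 3.1 and Theorem 2.2, under A5) the second derivative emphasized in [17] exists exactly when the central limit theorem holds, but its existence is now an arithmetic property of the optimum.

We have not treated scale parameters, updates after several customers, or optima outside A4)–A6). The last class includes the countably many prices at which a one-sided derivative vanishes at a rational optimum.
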